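\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Worst-Case Limits of Similarity-Based Customer Clustering for Peak-Demand Coincidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electricity customers are commonly grouped by comparing their load records in pairs, whereas recent work groups them by directly maximizing a weighted coincidence factor (CF). We study how much of the optimal CF comparisons can guarantee. A method has order $q$ if it sees only the joint empirical distribution of the undated daily profiles of every set of at most $q$ customers. Its running time is unrestricted. For $K$ groups and a fixed number $m$ of intraday intervals, we prove that the smallest worst-case relative loss of an order-$q$ method is $\Theta(\min\{1,\sqrt K/q\})$. When $q=o(\sqrt K)$, the best guarantee tends to $1/m$, which every partition achieves. We also consider panels in which each daily profile is a single unit pulse. There, the best pairwise guarantee is $(2+o(1))/\sqrt m$ as $m\to\infty$ with $K\geq m^3$, and exactly solved Euclidean $K$-means attains it. With 40 groups and 96 intervals, no pairwise method guarantees 42\% of the optimum. The impossibility results need no complexity assumption. They use synthetic panels with very many customers and days.
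\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{N}{etwork} equipment is sized for the peak of an aggregate load, which depends on how many customers draw power at once. Smart-meter clustering, in contrast, usually starts from a summary of each customer or a similarity score for each pair. G\'alvez, Martos Venturini, and Mondrzak \cite{galvez} point out this mismatch and propose maximizing a peak-demand-weighted coincidence factor (CF) instead. They prove that the problem is strongly NP-hard, and they show on four panels that a local refinement procedure outperforms several similarity-based benchmarks. These findings leave open whether a better similarity measure, or a better algorithm applied to it, could make direct optimization unnecessary.

Earlier theory does not settle this question. Maximizing weighted CF is a segmentation problem in the sense of Kleinberg, Papadimitriou, and Raghavan \cite{kpr}. The case of two intervals and one unit pulse per customer and day is hypercube segmentation. It has a $(2\sqrt2-2)$-approximation \cite{kpr}, has an approximation scheme for fixed $K$ \cite{alon}, and is NP-hard for $K=2$ \cite{feige}. These results concern algorithms that see all the data. A separate literature constructs distributions with matching moments to show that support size is hard to estimate \cite{rrss,wuyang}. The closest result in technique is that of Bun, Kothari, and Thaler \cite{bkt}, who prove that polynomials need degree $\widetilde\Omega(\sqrt K)$ to test the image size of a function with range $K$. Recent papers derive square-root quantum query bounds from moment matching \cite{kayal,bao}, including bounds of the form $\Omega(\sqrt k/\epsilon)$ for junta testing \cite{bao}. The square-root scale is therefore familiar from testing. To our knowledge, no corresponding limit is known for choosing a partition with high coincidence.

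We obtain such a limit by classifying methods according to the number $q$ of customers whose profiles they can examine jointly. Every measure computed from the undated paired profiles of two customers is covered by $q=2$. We then construct panels with identical statistics of order $q$ whose good partitions are unrelated. Let $\rho_q(K,m)$ denote the largest fraction of the optimal CF that an order-$q$ method can guarantee with $K$ groups and $m$ intervals. There are three main contributions:
\begin{enumerate}
\item For fixed $m$ and $q=o(\sqrt K)$, we show that $\rho_q\to1/m$. Every such method attains a CF of $1/m+o(1)$, the lowest possible value, on some panel whose optimum is $1-o(1)$ (Proposition~\ref{prop:low}).
\item For all $K,m\geq2$ and $q\geq1$, we prove
\begin{equation}
\frac{c_0}{m^3}\min\Big\{1,\frac{\sqrt K}{q}\Big\}
\leq 1-\rho_q(K,m)\leq \frac{8m^2\sqrt K}{q},
\label{eq:main}
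\end{equation}
where $c_0>0$ is an absolute constant (Propositions~\ref{prop:high} and~\ref{prop:upper}). For fixed $m$ and small $\epsilon$, order $\Theta(\sqrt K/\epsilon)$ is thus necessary and sufficient for a $(1-\epsilon)$-approximation. Sufficiency disregards running time.
\item For unit-pulse panels, we determine the best pairwise guarantee, including its leading constant, as $m\to\infty$ with $K\geq m^3$. We also give explicit bounds for $K\leq m$ (Proposition~\ref{prop:unit}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and two tools. Section~\ref{sec:general} treats general loads, Section~\ref{sec:unit} treats unit pulses, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Similarity-based customer clustering}
\label{sec:model}

\subsection{Weighted Coincidence Objective}

Write $[n]=\{1,\ldots,n\}$. A \emph{panel} records loads $\ell_{i,d}(t)\geq0$ for $N\geq K$ customers, $D$ days, and $m$ intervals, with $B_d=\sum_i\max_t\ell_{i,d}(t)>0$ on every day. We assume $K,m\geq2$. For a partition $\mathcal C=\{C_1,\ldots,C_K\}$, let $y_{k,d}(t)=\sum_{i\in C_k}\ell_{i,d}(t)/B_d$. The objective of \cite{galvez} is
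\begin{equation}
\CF(\mathcal C)=\frac1D\sum_{d=1}^D\sum_{k=1}^K\max_{t\in[m]}y_{k,d}(t),
\end{equation}
and $\OPT$ is its maximum over partitions into $K$ nonempty groups. A maximum is at least an average, so
\begin{equation}
1/m\leq\CF(\mathcal C)\leq1\qquad\text{for every }\mathcal C.
\label{eq:trivial}
\end{equation}

\subsection{Methods of Bounded Order}

The \emph{order-$q$ statistics} of a panel consist of $N$, $D$, and, for every set $I$ of at most $q$ customers, the distribution of $(B_d,(\ell_{i,d})_{i\in I})$ on a uniformly random day $d$. An \emph{order-$q$ method} is any randomized map from these statistics to a partition. Define
\begin{equation}
\rho_q(K,m)=\sup_{\text{methods}}\ \inf_{\text{panels}}\ \frac{\E\,\CF(\text{output})}{\OPT}.
\end{equation}
This quantity is nondecreasing in $q$ and is at least $1/m$.

Several procedures in \cite{galvez} fall under this definition. A fit of their peak-time initialization, mean-profile clustering, or time-warping benchmark has order one. Their Spearman benchmark has order two. So does any linkage, medoid, spectral, or $K$-means method based on Euclidean distances or correlations between complete load series.\footnote{The definition excludes their refinement procedure and $K$-modes, which examine whole groups on individual days. It also excludes their quantile benchmark, which uses the calendar order of days. Selection among several fits is treated in Section~\ref{sec:shortlists}.}

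\subsection{Indistinguishable Panels}

We describe a panel by a random experiment that generates one day. All probabilities will be rational, so listing each outcome with the appropriate multiplicity produces a finite panel with exactly that distribution. A common denominator gives all panels in a family the same number of days.

Both of our panel constructions use the following estimate. Suppose that, given some latent variables, $y_k(t)$ has mean $\bar y_k(t)$ and variance at most $\bar y_k(t)/M$, where $\sum_{k,t}\bar y_k(t)=1$. Then, conditionally on those variables,
\begin{equation}
0\leq\E\sum_k\max_ty_k(t)-\sum_k\max_t\bar y_k(t)\leq\sqrt{Km/M}.
\label{eq:sampling}
\end{equation}
The first inequality is Jensen's. For the second, bound the difference by the sum of the $Km$ standard deviations and apply Cauchy--Schwarz.

Let $u$ be the uniform probability vector on $[K]$. Two laws $H$ and $G$ of a random probability vector $p$ on $[K]$ form a \emph{$q$-matched pair} if they are invariant under permutations of $[K]$, are finitely supported with rational atoms and probabilities, and agree on all moments of degree at most $q$. For such a pair, set
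\begin{equation}
\begin{gathered}
g=\E_G\|p-u\|_1,\qquad \chi=K\,\E_H\|p-u\|_2^2,\\
V=\frac1m\,\E\sum_{c=1}^K\max_{t\in[m]}p^t(c),
\end{gathered}
\label{eq:parameters}
\end{equation}
where $p^1,\ldots,p^m$ are independent draws from $H$. The next lemma hides one copy of $H$ among copies of $G$. Hiding a solution in one coordinate of a product space is an idea borrowed from dictatorship tests \cite{kkmo}.

\begin{lemma}
\label{lem:panels}
Given a $q$-matched pair, an integer $n\geq1$, an order-$q$ method, and $\epsilon'>0$, there is a panel with binary loads on which $\OPT\geq V$ and
\begin{equation}
\E\,\CF(\text{output})\leq\frac1m+ng+\sqrt{\chi/n}+\epsilon'.
\label{eq:panels}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The customers are the pairs $(x,r)\in[K]^n\times[M]$, where $M$ is large. We construct one panel for each $h\in[n]$. To generate a day, draw independent vectors $p^{j,t}$ for $j\in[n]$ and $t\in[m]$, from $H$ if $j=h$ and from $G$ otherwise. Let $\pi_t(x)=\prod_jp^{j,t}(x_j)$. Independently for each $r$, draw a uniform $t$ and then $x\sim\pi_t$, and give customer $(x,r)$ one unit of load in interval $t$. All other loads are zero, so $B_d=M$.

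The profiles of any $q$ customers are determined by the draws for at most $q$ values of $r$. The probability of any outcome of these draws is a power of $1/m$ times a product, over $(j,t)$, of moments of $p^{j,t}$ of degree at most $q$. All $n$ panels therefore have the same order-$q$ statistics, and the method's output has the same distribution on each.

Fix a partition. Let $f_k(x)$ be the fraction of values $r$ with $(x,r)\in C_k$, and let $\alpha_k$ be the average of $f_k$ over $[K]^n$. Given the vectors $p^{j,t}$, estimate \eqref{eq:sampling} applies with $\bar y_k(t)=\pi_t(f_k)/m$, where $\pi_t(f_k)=\sum_x\pi_t(x)f_k(x)$. Grouping customers by $x_h$ gives $\pi_t(f_c)=p^{h,t}(c)$, so $\OPT\geq V$.

For an arbitrary partition, use the inequality $\max_t\pi_t(f_k)\leq\alpha_k+\sum_t(\pi_t(f_k)-\alpha_k)_+$. Since both $\pi_t(f_k)$ and $\alpha_k$ sum to one over $k$, and the $\pi_t$ are identically distributed,
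\[
\CF\leq\frac1m+\frac12\,\E\sum_k|\pi_1(f_k)-\alpha_k|+\sqrt{Km/M}.
\]
Replacing $p^{j,1}$ by $u$ for every $j\neq h$ changes $\pi_1$ by at most $ng$ in expected $\ell_1$ distance, and hence changes the expected sum by at most $ng$. After this replacement, the sum equals $\sum_k|\langle p-u,\phi_{h,k}\rangle|$, where $p\sim H$ and $\phi_{h,k}(c)=\E[f_k(x)\mid x_h=c]-\alpha_k$ for uniform $x$.

Put $I_{h,k}=\|\phi_{h,k}\|_2^2/K$. By symmetry, the covariance matrix of $p$ is $\chi/(K(K-1))$ times the projection orthogonal to $u$. Thus $\E\langle p-u,\phi_{h,k}\rangle^2=\chi I_{h,k}/(K-1)$, and Cauchy--Schwarz gives
\[
\E\sum_k|\langle p-u,\phi_{h,k}\rangle|\leq\Big(2\chi\sum_kI_{h,k}\Big)^{1/2}.
\]
The functions $x\mapsto\phi_{h,k}(x_h)$, $h\in[n]$, are orthogonal projections of $f_k$ onto mutually orthogonal subspaces. Therefore $\sum_hI_{h,k}\leq\E f_k^2\leq\alpha_k$, and the last bound averages to at most $\sqrt{2\chi/n}$ over $h$. Averaging also over the method's output, and taking $M$ large, shows that some $h$ satisfies \eqref{eq:panels}.
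\end{IEEEproof}

\subsection{Matched Pairs from Univariate Measures}

If a polynomial $\Pi$ has only simple real roots, Lagrange interpolation gives $\sum_{\Pi(z)=0}z^l/\Pi'(z)=0$ for $0\leq l\leq\deg\Pi-2$. The positive and negative parts $\nu_+$ and $\nu_-$ of any multiple of the weights $1/\Pi'(z)$ thus have equal moments up to that degree. We place most roots at squares, as in \cite{kls,spalek,bkt}.

Dividing independent draws from $\nu_\pm$ by their sum would destroy this equality. We preserve it by the standard device of reweighting with a power of the sum. For a finitely supported measure $\nu$ on $[0,\infty)$ that is not concentrated at zero, and an integer $s\geq4$, let $\Lambda$ be the probability law on vectors $z$ proportional to $(\sum_cz_c)^s\,\nu^{\otimes K}$. The \emph{lift} of $\nu$ is the law of $p=z/\sum_cz_c$ under $\Lambda$.

\begin{lemma}
\label{lem:lift}
(a) Measures with equal moments of degrees $0,\ldots,s$ have lifts with equal moments of degree at most $s$.

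(b) Suppose that the probability measure $\mu\propto e^{\theta z}\nu$ has mean $\bar z$ and variance $v$, that $\theta\bar zK=s$, and that $\delta=sv/(K\bar z^2)\leq1/2$. Then $\Lambda\leq\mu^{\otimes K}/(1-\delta)$, and the lift satisfies
\[
\E\|p-u\|_1\leq4\,\E_\mu|z-1|,\qquad K\,\E\|p-u\|_2^2\leq15v/\bar z^2.
\]
\end{lemma}

\begin{IEEEproof}
For a monomial in $p$ of degree exactly $s$, the reweighting cancels the denominator. Its expectation is a product of moments of $\nu$ divided by $\int(\sum_cz_c)^s\,d\nu^{\otimes K}$, and only moments up to degree $s$ occur. Lower degrees follow from $\sum_cp(c)=1$. This proves (a).

For (b), let $S=\sum_cz_c/(K\bar z)$. The density of $\Lambda$ with respect to $\mu^{\otimes K}$ is proportional to $F=(Se^{1-S})^s\in[0,1]$. We have $1-F\leq s(S-1)^2$. For $S\geq1/2$ this follows from $S-1-\ln S\leq(S-1)^2$, and for $S<1/2$ it follows from $s\geq4$. Hence $F$ has mean at least $1-\delta$ under $\mu^{\otimes K}$, which proves the domination.

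The first moment bound now follows from $\|p-u\|_1\leq2\|z-\mathbf1\|_1/K$. For the second, combine $\|p-u\|_2\leq\|z-\bar z\mathbf1\|_2/(K\bar zS)$ with $F/S^2\leq e^2$ and $2e^2<15$.
\end{IEEEproof}

\section{Guarantees for General Loads}
\label{sec:general}

Throughout this section, the constants in $O(\cdot)$ are absolute, and $\kappa>0$ is a rational number below a sufficiently small absolute constant.

\subsection{Low Orders Give No Useful Guarantee}

We first match a law $G$ that is nearly uniform with a law $H$ whose vectors have small support. Under $H$, different intervals then draw their load from almost disjoint sets of customers.

\begin{proposition}
\label{prop:low}
There is an absolute constant $c_1$ with the following property. If $0<\epsilon<1$ and $K\geq c_1m^2q^2/\epsilon^5$, then every order-$q$ method has expected CF at most $1/m+\epsilon$ on some binary-load panel with $\OPT\geq1-\epsilon$. Consequently,
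\[
\frac1m\leq\rho_q(K,m)\leq\frac1m+O\big((m^2q^2/K)^{1/5}\big).
\]
\end{proposition}

\begin{IEEEproof}
We may assume $q\geq4$. Let $A\geq2$ be an integer, put $\Delta=A/\kappa$, and suppose that $K\geq4q^2\Delta$. Define $b_0=\Delta/2$, $b_i=\Delta i^2$ for $i\in[q]$, and
\[
Q(z)=\prod_{i=0}^q\Big(1-\frac z{b_i}\Big),\qquad \Pi(z)=z(z-1)(z-A)Q(z).
\]
Give each root of $\Pi$ the weight $\omega(z)=(A-1)/\Pi'(z)$. Let $H$ and $G$ be the lifts of $\nu_+$ and $\nu_-$ with $s=q$. By Lemma~\ref{lem:lift}(a), they form a $q$-matched pair.

\emph{Weights.} Since $1-4\kappa\leq Q\leq1$ on $[0,A]$,
\[
\omega(0)=1-\tfrac1A,\quad\omega(1)=-1+O(\kappa),\quad\omega(A)=\tfrac{1+O(\kappa)}A.
\]
For $i\in[q]$, direct multiplication gives
\[
\prod_{j\in[q]\setminus\{i\}}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(q-i)!\,(q+i)!}{2\,(q!)^2}\geq\frac12e^{i^2/(2q)},
\]
where the inequality uses $(q-l+1)/(q+l)\leq e^{-(2l-1)/(2q)}$ for $l\in[i]$. The root $b_0$ contributes a further factor $2i^2-1$ to $|\Pi'(b_i)|$. Therefore
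\[
|\omega(b_i)|=O\big(Ae^{-i^2/(2q)}/(i^2b_i^2)\big).
\]
Likewise $|\omega(b_0)|=O(A/b_0^2)$, because $\prod_{i=1}^q(1-1/(2i^2))\geq1-\pi^2/12>0$.

\emph{Lifting.} For $0\leq\theta\leq2q/K$, we have $\theta A\leq\kappa$, $\theta b_0\leq1$, and $\theta b_i\leq i^2/(2q)$ for $i\in[q]$. Hence
\[
\sum_{i=0}^q|\omega(b_i)|\,e^{\theta b_i}b_i^l=O(A\Delta^{l-2}),\qquad l=0,1,2.
\]
It follows that both measures $\mu_\pm\propto e^{\theta z}\nu_\pm$ have mean $1+O(\kappa)$ and variance $O(A)$. Moreover,
\[
\E_{\mu_-}|z-1|=O(\kappa),\qquad\mu_+(z>0)=O(1/A).
\]
For each sign, $\theta\bar zK$ varies continuously from zero to at least $q$ on this range of $\theta$, so it equals $q$ somewhere. There, $\delta=O(qA/K)=O(\kappa)$. Lemma~\ref{lem:lift}(b) gives $g=O(\kappa)$, $\chi=O(A)$, and $\Pr_H[p(c)>0]=O(1/A)$.

To bound $V$, count $p^t(c)$ only when $p^{t'}(c)=0$ for all $t'\neq t$. Independence of the draws gives $V\geq1-O(m/A)$.

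\emph{Parameters.} For a large absolute constant $c_2$, choose
\[
A=\lceil c_2m/\epsilon\rceil,\quad n=\lceil c_2A/\epsilon^2\rceil,\quad 1/\kappa=\lceil c_2n/\epsilon\rceil.
\]
Then $V\geq1-\epsilon$ and $ng+\sqrt{\chi/n}\leq\epsilon/2$, while $4q^2\Delta=O(m^2q^2/\epsilon^5)$. Lemma~\ref{lem:panels} supplies the panel. The bound on $\rho_q$ follows because $(1/m+\epsilon)/(1-\epsilon)\leq1/m+3\epsilon$ for $\epsilon\leq1/2$.
\end{IEEEproof}

\subsection{The Loss at High Orders}

When $q$ exceeds $\sqrt K$, we hide a smaller signal: relative fluctuations of order $\sqrt K/q$ around the uniform vector.

\begin{proposition}
\label{prop:high}
There is an absolute constant $c_0>0$ such that, for all $K,m\geq2$ and $q\geq1$,
\[
1-\rho_q(K,m)\geq c_0m^{-3}\min\{1,\sqrt K/q\}.
\]
\end{proposition}

\begin{IEEEproof}
By monotonicity in $q$, it suffices to treat $q\geq10\sqrt K$. Set
\[
R=6q,\quad T=\lceil3q/\sqrt K\rceil,\quad\lambda=1/T,\quad\eta=\kappa\lambda.
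\]
Then $30\leq T\leq4q/\sqrt K\leq R/2$. Let $\zeta_i=(i/T)^2$ for $i\in[R]$, so that $\zeta_T=1$. Define $U(z)=\prod_{i\neq T}(z-\zeta_i)$ and
\[
\Pi(z)=(z-1)\big((z-1)^2-\eta^2\big)\big((z-1)^2-\lambda^2\big)U(z).
\]
For $i\neq T$,
\begin{equation}
|\zeta_i-1|=\lambda|i-T|\big(1+\sqrt{\zeta_i}\big)\geq3\lambda/2,
\label{eq:spacing}
\end{equation}
so the roots are distinct. Give them the weights $\omega(z)=-\Pi'(1)/\Pi'(z)$. The measures $\nu_\pm$ have equal moments up to degree $R$.

\emph{Roots near one.} By \eqref{eq:spacing}, $\sum_{i\neq T}(1-\zeta_i)^{-2}=O(T^2)$. Partial fractions give
\[
\sum_{i\neq T}\frac1{1-\zeta_i}=\frac T2\sum_{l=R-T+1}^{R+T}\frac1l-\frac34=O(T).
\]
Expanding $\sum_{i\neq T}\ln(1+y/(1-\zeta_i))$ therefore shows that $U(1+y)/U(1)=\exp(O(|y|/\lambda))$ for $|y|\leq\lambda$. Consequently,
\[
\omega(1)=-1,\quad\omega(1\pm\eta)=\tfrac12+O(\kappa),\quad\omega(1\pm\lambda)=O(\kappa^2).
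\]

\emph{Remaining roots.} Put $\beta_i=\binom{2R}{R+i}/\binom{2R}{R+T}$. The identity $\prod_{j\in[R]\setminus\{i\}}|i^2-j^2|=(R-i)!\,(R+i)!/(2i^2)$ and \eqref{eq:spacing} give, for $i\neq T$,
\begin{equation}
|\omega(\zeta_i)|=O\Big(\frac{\eta^2\lambda^2\zeta_i\beta_i}{(\zeta_i-1)^4}\Big)
=O\Big(\frac{\eta^2\beta_i}{(\zeta_i-1)^2(i-T)^2}\Big).
\label{eq:far}
\end{equation}
With $\xi_i=(2i-1)/(2R+1)$, we have
\[
\frac{\ln\beta_i-\ln\beta_{i-1}}{\zeta_i-\zeta_{i-1}}=-\frac{2T^2}{2R+1}\cdot\frac{\operatorname{artanh}\xi_i}{\xi_i}.
\]
These slopes decrease with $i$. Writing $-\theta^*$ for the slope at $i=T$, concavity yields $\beta_i\leq e^{-\theta^*(\zeta_i-1)}$ for every $i$. Since $\xi_T<1/2$, the factor $\operatorname{artanh}(\xi_T)/\xi_T$ lies in $[1,1.1]$. Hence
\[
1.4q\leq\theta^*K\leq3q,\qquad\theta^*\lambda\leq1,\qquad\theta^*K\lambda\geq1/3.
\]

\emph{Lifting.} Let $(1-10\lambda)\theta^*\leq\theta\leq\theta^*$. Then $\beta_ie^{\theta(\zeta_i-1)}\leq e^{10}$ for every $i$. Multiplying the weights by $e^{\theta(z-1)}$ preserves the estimates for the five roots near one. Together with \eqref{eq:far}, this gives
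\[
\sum_{z\notin\{1,1\pm\eta\}}|\omega(z)|\,e^{\theta(z-1)}|z-1|^l=O(\kappa^2\lambda^l)
\]
for $l=0,1,2$. Thus both measures $\mu_\pm\propto e^{\theta z}\nu_\pm$ have mean $1+O(\kappa\eta)$ and variance $O(\eta^2)$. Moreover, $\E_{\mu_-}|z-1|=O(\kappa\eta)$, and $\mu_+$ has mass $1/2+O(\kappa)$ at each of $1\pm\eta$.

Take $s=\lceil(1-8\lambda)\theta^*K\rceil$. Then $q\leq s\leq(1-5\lambda)\theta^*K\leq R$, so the lifts $H$ and $G$ of $\nu_+$ and $\nu_-$ form a $q$-matched pair. For small $\kappa$ we have $|\bar z-1|\leq\lambda$. Hence $\theta\bar zK$ is below $s$ at the lower end of the range of $\theta$ and above $s$ at the upper end, and for each sign it equals $s$ somewhere. There, $\delta=O(q\eta^2/K)=O(\kappa^2)$. Lemma~\ref{lem:lift}(b) gives $g=O(\kappa\eta)$ and $\chi=O(\eta^2)$.

\emph{Value of the hidden partition.} Consider the event that $z_1=1+\eta$, $z_2=1-\eta$, and $\sum_cz_c\leq2K$. By Chebyshev's inequality, its probability under $\mu_+^{\otimes K}$ is at least $1/4-O(\kappa)$. Applying the domination in Lemma~\ref{lem:lift}(b) to its complement shows that its probability under $\Lambda$ is at least $1/5$. On this event, $p(1)-p(2)\geq\eta/K$. By symmetry,
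\[
\E_H\|p-u\|_1\geq\tfrac K2\,\E_H|p(1)-p(2)|\geq\eta/10.
\]
Keeping two of the $m$ draws in \eqref{eq:parameters} and using Jensen's inequality gives
\[
mV\geq1+\tfrac12\E\|p^1-p^2\|_1\geq1+\eta/20.
\]
Lemma~\ref{lem:panels} now implies
\[
\rho_q\leq\frac{1+O\big(m(n\kappa+n^{-1/2})\eta\big)}{1+\eta/20}.
\]
Choose $n=\lceil c_3m^2\rceil$ and $1/\kappa=\lceil c_3mn\rceil$ for a large absolute constant $c_3$. The numerator is then at most $1+\eta/40$, so $1-\rho_q\geq\eta/42$. Finally, $\eta\geq\kappa\sqrt K/(4q)$ and $1/\kappa=O(m^3)$.
\end{IEEEproof}

\subsection{A Matching Method}

Any polynomial of degree at most $q$ in a group's normalized loads expands into terms involving at most $q$ customers. Its average over days is therefore determined by the order-$q$ statistics. We use this fact with a classical polynomial smoothing of the maximum. The important feature is that the error is smaller for groups with smaller peaks.

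\begin{proposition}
\label{prop:upper}
For all $K,m\geq2$ and $q\geq1$, a deterministic order-$q$ method attains at least $(1-8m^2\sqrt K/q)\,\OPT$ on every panel.
\end{proposition}

\begin{IEEEproof}
We may assume $8m^2\sqrt K<q$. Let $l=\lfloor q/m\rfloor$. The Fej\'er--Korovkin kernel \cite{devore} is an even probability density on the circle that is a trigonometric polynomial of degree $l$ and satisfies $\E\cos\xi=\cos(\pi/(l+2))$. Let $\xi_1,\ldots,\xi_m$ be independent draws from it. For $y\in[0,1]^m$, write $y(t)=\sin^2(\varphi_t/2)$ and define
\[
P(y)=\E\max_t\sin^2\big((\varphi_t+\xi_t)/2\big).
\]
In each $\varphi_t$, this convolution is an even trigonometric polynomial of degree at most $l$. Since $\cos\varphi_t=1-2y(t)$, it is a polynomial in $y$ of total degree at most $ml\leq q$.

The perturbation changes $\max_t|\sin(\varphi_t/2)|$ by at most $\max_t|\sin(\xi_t/2)|$. The second moment of the latter is at most $m\sin^2(\pi/(2l+4))\leq\sigma^2$, where $\sigma=\pi m^{3/2}/(2q)$. Hence
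\[
\big|P(y)-\max_ty(t)\big|\leq2\sigma\sqrt{\max_ty(t)}+\sigma^2.
\]
The method maximizes $D^{-1}\sum_{d,k}P(y_{k,d})$ by exhaustive search. By Cauchy--Schwarz and $\OPT\geq1/m$, this criterion differs from the CF of any partition by at most
\[
2\sigma\sqrt{K\,\OPT}+K\sigma^2\leq(2\gamma+\gamma^2)\OPT,\qquad\gamma=\sigma\sqrt{Km}.
\]
Since $\gamma=\pi m^2\sqrt K/(2q)<1/5$, the relative loss is at most $4\gamma+2\gamma^2\leq8m^2\sqrt K/q$.
\end{IEEEproof}

Propositions~\ref{prop:high} and~\ref{prop:upper} together establish \eqref{eq:main}.

\subsection{Multiple Fits and Minimum Group Sizes}
\label{sec:shortlists}

The protocol of \cite{galvez} fits a method 30 times and keeps the partition with the highest training CF. Suppose, more generally, that an order-$q$ method returns $J$ partitions and is credited with the best. By \eqref{eq:trivial}, the largest excess over $1/m$ is at most the sum of the $J$ excesses. Lemma~\ref{lem:panels} therefore holds with $ng+\sqrt{\chi/n}$ multiplied by $J$. Proposition~\ref{prop:low} then holds with expected CF at most $1/m+J\epsilon$, and Proposition~\ref{prop:high} holds with $(Jm)^{-3}$ in place of $m^{-3}$. A fixed number of fits does not change the threshold order.

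The hidden partitions have equal group sizes, so both impossibility results persist under minimum sizes $L_k\leq N/K$. Proposition~\ref{prop:upper} holds under any feasible minimum sizes, provided that they constrain both the search and $\OPT$.

\section{Pairwise Methods for Unit-Pulse Loads}
\label{sec:unit}

In the panels of Lemma~\ref{lem:panels}, most customers are idle on any given day. We now exclude this feature. In a \emph{unit-pulse panel}, every customer has load one in exactly one interval of each day and load zero in the others. Let $\rho^{\mathrm u}_2(K,m)$ be the best order-two guarantee on these panels.

\begin{proposition}
\label{prop:unit}
(a) For all $K,m\geq2$, exactly solved Euclidean $K$-means on the complete load series shows that $\rho_2^{\mathrm u}(K,m)\geq2/(1+\sqrt m)$.

(b) As $m\to\infty$, uniformly over $K\geq m^3$,
\[
\rho_2^{\mathrm u}(K,m)=(2+o(1))/\sqrt m.
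\]

(c) If $K\leq m$, then $\rho_2^{\mathrm u}(K,m)\leq\sqrt{2/K}+\sqrt{8/m}$. In addition, $\rho_2^{\mathrm u}(40,96)<0.42$.
\end{proposition}

Part (a) is elementary, and for $m=2$ its constant is the value $2\sqrt2-2$ of \cite{kpr}. The contribution lies in the limits (b) and (c).

\begin{IEEEproof}
\emph{The $K$-means guarantee.} Let $p_{k,d}$ be the distribution of pulse times in group $k$ on day $d$. Then $\CF=D^{-1}\sum_{d,k}(|C_k|/N)\|p_{k,d}\|_\infty$. The $K$-means cost is $ND(1-W)$, where $W=D^{-1}\sum_{d,k}(|C_k|/N)\|p_{k,d}\|_2^2$. This cost depends only on pairwise inner products. A probability vector $p$ on $[m]$ with largest entry $y$ satisfies
\[
y\geq\|p\|_2^2\geq y^2+\frac{(1-y)^2}{m-1}\geq\frac{2y}{1+\sqrt m},
\]
the last step being equivalent to $(\sqrt m\,y-1)^2\geq0$. Thus $\CF\geq W\geq2\CF/(1+\sqrt m)$ for every partition, which proves (a).

\emph{Indistinguishable panels.} The construction makes a weak signal on most days look like a strong signal on rare days. The customers are again the pairs $(x,r)\in[K]^n\times[M]$. Let $\tau:[K]\to[m]$ be a uniformly random injection if $K\leq m$, and a uniformly random map otherwise. On a day of type $(j,a')$, draw $\tau$. Each customer then independently places its pulse at $\tau(x_j)$ with probability $a'$, and at a uniformly random interval otherwise.

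Fix a rational $a\in(0,1]$ and put $w=1/(1+(n-1)a^2)$. In panel $h$, a day has type $(h,a)$ with probability $w$, and type $(j,1)$ with probability $wa^2$ for each $j\neq h$. Every $\tau(c)$ is uniform. Hence two distinct customers with labels $x$ and $x'$ have pulses at $t$ and $t'$ with probability
\[
\frac{w(1-a^2)}{m^2}+wa^2\sum_{j=1}^n\Pr[\tau(x_j)=t,\ \tau(x'_j)=t'].
\]
This does not depend on $h$, and $B_d=N$ always. All $n$ panels therefore have the same order-two statistics.

For a fixed partition and a uniformly random customer $(x,r)$, define
\[
\gamma_j=\E_\tau\sum_k\max_t\Pr\big[(x,r)\in C_k,\ \tau(x_j)=t\mid\tau\big].
\]
By \eqref{eq:sampling}, the CF on panel $h$ is
\[
w\Big(\frac{1-a}m+a\gamma_h+a^2\sum_{j\neq h}\gamma_j\Big)
\]
plus an error in $[0,\sqrt{Km/M}]$. Grouping by $x_h$ gives $\gamma_h=1$. Suppose that $n^{-1}\sum_j\gamma_j\leq\Gamma$ for every partition and every $M$. Averaging over $h$ and letting $M\to\infty$ yields
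\begin{equation}
\begin{aligned}
\rho_2^{\mathrm u}&\leq\frac{(1-a)/m+(a+(n-1)a^2)\Gamma}{(1-a)/m+a}\\
&\leq\frac1{am}+\big(1+(n-1)a\big)\Gamma.
\end{aligned}
\label{eq:unit}
\end{equation}
By continuity, this holds for every real $a\in(0,1]$.

\emph{A counting bound.} Give each pair $(k,j)$ a list of at most $l$ symbols from $[K]$. Let $Z_k$ count the indices $j$ for which $x_j$ is on list $(k,j)$, and let $Z$ be this count for the customer's own group. Since $Z\leq1+\binom Z2\leq1+\sum_k\binom{Z_k}2$ and the coordinates of $x$ are independent,
\begin{equation}
\frac{\E Z}n\leq\frac1n+\frac{l^2(n-1)}{2K}.
\label{eq:lists}
\end{equation}

\emph{The case $K\leq m$.} Here $\tau$ is injective, so $\gamma_j=\sum_k\max_c\Pr[(x,r)\in C_k,\ x_j=c]$. Listing a maximizing symbol for each $(k,j)$ shows that $\Gamma=1/n+(n-1)/(2K)$ is valid. For $n=\lceil\sqrt{2K}\rceil$, we have $\Gamma\leq\sqrt{2/K}$ and $(n-1)\Gamma\leq2$. Taking $a=1/\sqrt{2m}$ in \eqref{eq:unit} gives the first claim of (c). For $(K,m)=(40,96)$, take $n=9$ and $a=0.08$. Then $\Gamma=19/90$, and the first bound in \eqref{eq:unit} is below $0.417$.

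\emph{The case $K\geq m^3$.} For a nonempty group $k$, list the symbols $c$ with $\Pr[x_j=c\mid C_k]>1/l$. There are at most $l$ of them. Let $Y_t$ be the total conditional probability of the unlisted symbols that $\tau$ sends to $t$. It is a sum of independent terms in $[0,1/l]$ with total mean at most $1/m$. Hence $\E e^{lY_t}\leq e^{(e-1)l/m}$, which gives $\E\max_tY_t\leq2/m+(\ln m)/l$. Adding the listed mass by \eqref{eq:lists}, we may take
\[
\Gamma=\frac1n+\frac{l^2n}{2K}+\frac2m+\frac{\ln m}l.
\]
With $n=\lceil m^{3/5}\rceil$ and $l=\lceil m^{2/3}\rceil$, this is $(1+o(1))/n$. Setting $a=1/\sqrt m$ in \eqref{eq:unit} gives $\rho_2^{\mathrm u}\leq(2+o(1))/\sqrt m$. Together with (a), this proves (b).
\end{IEEEproof}

Since $\rho_2\leq\rho_2^{\mathrm u}$, part (c) also applies to general loads. Its numerical case corresponds to the largest group count and the finest sampling grid used in \cite{galvez}.

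\section{Conclusion}
\label{sec:conclusion}

In the worst case, the mismatch between similarity and coincidence identified in \cite{galvez} cannot be repaired by redesigning a similarity measure on undated daily profiles. For a fixed number of intervals, statistics of order $o(\sqrt K)$ asymptotically guarantee no more than an arbitrary partition does, and a relative loss of $\epsilon$ requires order $\Theta(\sqrt K/\epsilon)$. The advantage of exact CF maximization over any pairwise method can thus approach the largest possible factor, $m$, as $K$ grows. On unit-pulse panels with $K\geq m^3$, the corresponding factor is asymptotically $\sqrt m/2$, and no pairwise method improves on exact $K$-means at leading order.

These results concern constructed panels and do not predict the size of the gap on measured data. They also give no guarantee for fixed-peak refinement, which lies outside the class considered. The dependence on $m$ in \eqref{eq:main} remains open between $m^{-3}$ and $m^2$, as does the exact value of $\rho_2$ when $K$ and $m$ are comparable.

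\end{document}
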